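# Sensor Networks Localizable by the Canonical Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratically perturbed primal-dual method of Wu, Li and Gao can localize sensor networks on which semidefinite relaxation fails. We determine, in dimensions $d=2$ and $d=3$, the graphs on which it succeeds for all exact distance data. With an arbitrarily small random displacement of its iterates, the method reaches any prescribed accuracy from every initial point if and only if the graph is obtained by gluing complete graphs and graphs of treewidth at most $d$ along cliques. On every other graph it fails for some data on an open set of initial points. In three dimensions the obstructions include the Wagner graph and the pentagonal prism, although both are 3-flattenable.

**Subject Class:** 90C26, 90C22, 52C25, 05C83

**Keywords:** Canonical duality, quadratic perturbation, sensor network localization, treewidth, prestress stability.

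## 1. Problems and motivations

We consider the localization problem

$$(\mathcal P):\quad \min\left\{P(x)=\|\Lambda(x)-r\|^2 \;\middle|\; x\in\mathbb R^{dN}\right\},\qquad \Lambda(x)=\left(\|x_i-x_j\|^2\right)_{ij\in E}.$$

Here $\Gamma=(V,E)$ is a connected graph whose vertices are $N$ sensors and a nonempty set $A$ of anchors. Distances between anchors are known, so $A$ is taken to be a clique. An *instance* is an arbitrary configuration $q:V\to\mathbb R^d$. It supplies the data $r=\Lambda(q)$ and the fixed positions $x_i=q_i$, $i\in A$. A *solution* is a zero of $P$.

The semidefinite relaxation of Biswas and Ye [5] solves $(\mathcal P)$ when the instance is uniquely localizable [17]. If there are several solutions, its optimal set also contains all their averages. Wu, Li and Gao [21] proposed a primal-dual method that combines a quadratic perturbation with an enlarged dual feasible set. They observed that it can select a true solution from this optimal set, and they illustrated this on a network with reflection ambiguities. Their convergence statement concerns only the relaxed saddle-point problem. This leads to our question: *on which graphs is the method certain to find a true solution?*

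Other nonconvex rank penalties have been used for localization [9, 10], but we know of no classification of the graphs on which they succeed. For the function $P$ itself, without anchors, spurious local minima occur even on complete graphs [8, 18]. On those graphs they disappear when the dimension is increased [7, 8], and one extra dimension is enough [22].

The closest structural result is due to Belk and Connelly [3, 4]. A graph is *$d$-flattenable* if the edge lengths of each of its configurations, in any dimension, can be realized in $\mathbb R^d$. They proved that the 2-flattenable graphs are those without a $K_4$ minor, and the 3-flattenable graphs are those without a $K_5$ or $K_{2,2,2}$ minor. Flattenability concerns the existence of a realization. Here one is known to exist, and the issue is whether descent can reach it.

Recall that a *tree decomposition* of $\Gamma$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The answer to our question is the following condition.

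> **(C$_d$)** $\Gamma$ has a tree decomposition in which every bag is a clique or has at most $d+1$ vertices.

Theorem 3 shows that (C$_d$) is necessary and sufficient for $d=2,3$. The graphs satisfying (C$_2$) are the cycle completable graphs of matrix completion theory [2, 11]. Condition (C$_3$) neither implies nor follows from 3-flattenability.

Section 2 identifies the function that the perturbation minimizes on the set of saddle points. Section 3 relates its sublevel sets to the algorithm. Sections 4 and 5 give the descent construction and the obstructions. Section 6 proves the classification and gives examples, and Section 7 concludes. Standard facts about semialgebraic sets are used freely.

## 2. Saddle-point problem

The total complementary function of $(\mathcal P)$ is

$$\Xi(x,\varsigma)=\langle\Lambda(x)-r,\varsigma\rangle-\tfrac14\|\varsigma\|^2 .$$

Its Hessian in $x$ is $G(\varsigma)=2L(\varsigma)\otimes I_d$, where $L(\varsigma)$ is the sensor block of the Laplacian with edge weights $\varsigma$. Following [21], put

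$$\mathcal S_\mu^+=\{\varsigma \mid G(\varsigma)+\mu I\succeq0\}.$$

Fix $\theta\in(0,1)$. For $\mu>0$ and $\rho=\mu/\theta$, let $T_\mu(y)$ be the primal component of the unique saddle point of

$$\min_x\max_{\varsigma\in\mathcal S_\mu^+}\left\{\Xi(x,\varsigma)+\frac\rho2\|x-y\|^2\right\}.$$

The map $T_\mu$ is one step of the method in [21].

Let $z$ assign a vector $z_i\in\mathbb R^N$ to each vertex, with $z_i=0$ on $A$, and write $\|z\|^2=\sum_i\|z_i\|^2$. Define

$$\varphi_\mu(x)=\min_z\left\{\|z\|^2+\frac2\mu\|\Lambda(x)+\Lambda(z)-r\|^2\right\},$$

$$\varphi(x)=\min_z\left\{\|z\|^2\;\middle|\;\Lambda(x)+\Lambda(z)=r\right\},$$

with $\min\emptyset=+\infty$. Thus $\varphi(x)$ is the least total squared height above $\mathbb R^d$ of a realization $(x,z)$ that projects onto $x$.

The domain of $\varphi$ is the set of positions allowed by the Biswas–Ye relaxation, and its zeros are the solutions. Since $\Gamma$ is connected and has an anchor, the domain and all sublevel sets of $\varphi$ are compact and semialgebraic.

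**Proposition 1.** *The functions $\varphi_\mu+\|\cdot\|^2$ and $\varphi+\|\cdot\|^2$ are convex, and*

$$T_\mu(y)=\arg\min_x\left\{\varphi_\mu(x)+\theta^{-1}\|x-y\|^2\right\}.\tag{1}$$

*As $\mu\downarrow0$, the maps $T_\mu$ converge uniformly on compact sets to the continuous map*

$$T_0(y)=\arg\min_x\left\{\varphi(x)+\theta^{-1}\|x-y\|^2\right\}.\tag{2}$$

Proof. The point $\varsigma=0$ is strictly feasible for $L(\varsigma)+\frac\mu2I\succeq0$. Dualize this constraint with a multiplier $Z\succeq0$, written as the Gram matrix of vectors $z_i$. Since $\langle L(\varsigma),Z\rangle=\langle\Lambda(z),\varsigma\rangle$, strong duality gives

$$\max_{\varsigma\in\mathcal S_\mu^+}\Xi(x,\varsigma)=\frac\mu2\varphi_\mu(x).$$

This proves (1). It also expresses $\varphi_\mu+\|\cdot\|^2$ as a supremum of convex functions.

The values $\varphi_\mu(x)\le\varphi(x)$ increase as $\mu\downarrow0$. If they stay bounded, the minimizing $z$ have a cluster point satisfying $\Lambda(x)+\Lambda(z)=r$. Hence $\varphi_\mu\uparrow\varphi$, and $\varphi+\|\cdot\|^2$ is convex. By strong convexity, all maps $T_\mu$, $\mu\ge0$, are Lipschitz with constant $(1-\theta)^{-1}$.

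Let $e(y)$ be the minimum value in (2). For $0<\mu\le\mu'$,

$$\varphi_{\mu'}(T_\mu y)+\theta^{-1}\|T_\mu y-y\|^2\le e(y).$$

Thus $T_\mu y$ is bounded. Letting first $\mu$ and then $\mu'$ tend to zero shows that its only cluster point is $T_0y$. The common Lipschitz bound makes the convergence locally uniform. ∎

We call a connected component of a sublevel set $\{\varphi\le c\}$ a **trap** if it contains no solution. This is the notion of a spurious valley [20], applied to $\varphi$.

## 3. Quadratic perturbation method

**Algorithm 1.**

**Step 1.** Choose $x_0$, a positive sequence $\mu_k\downarrow0$, and a radius $\delta\ge0$.

**Step 2.** For $k=0,1,\dots$, set $x_{k+1}=T_{\mu_k}(x_k+\xi_k)$, where the $\xi_k$ are independent and uniform in the ball of radius $\delta$.

For $\delta=0$ this is the iteration of [21], whose experiments include the choice $\rho_k=1/k$, $\theta=0.1$. Some displacement is needed for a statement about every initial point. For example, with a single anchor at the origin, symmetry gives $T_\mu(0)=0$.

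**Theorem 1.** *Fix an instance in any dimension.*

1) *If it has no trap, then $\liminf_k P(x_k)=0$ almost surely, for every $x_0$ and every $\delta>0$.*
2) *If it has a trap, there are $\varepsilon>0$ and a nonempty open set of initial points from which $P(x_k)\ge\varepsilon$ for all $k$, whenever $\mu_0$ and $\delta\ge0$ are sufficiently small.*

Proof. We use the inequality

$$\varphi(T_0y)+\theta^{-1}\|T_0y-y\|^2\le\varphi(y).\tag{3}$$

1). Since $\Lambda(z)\ge0$, comparison with the point $q$ in (1) gives

$$\frac2\mu\sum_{ij\in E}\left(\Lambda_{ij}(T_\mu y)-r_{ij}\right)_+^2\le\theta^{-1}\|q-y\|^2 .$$

By connectedness, $\|T_\mu y\|\le C(1+\|y\|^{1/2})$ for $\mu\le\mu_0$. The iterates therefore stay in a deterministic compact set.

Fix $y$. Let $R$ be the set of points reached from $y$ by one or more steps $x\mapsto T_0(x+\xi)$ with $\|\xi\|<\delta$. Let $c$ be the minimum of $\varphi$ on the compact set $\overline R$, and let $M$ be the set of minimizers.

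Suppose that $\varphi(y')\le c$ and $\operatorname{dist}(y',M)<\delta$. Then $T_0y'\in R$, so $\varphi(T_0y')\ge c$. By (3), $y'=T_0y'\in R\cap M$. Consequently $M\subseteq R$, and $M$ is both open and closed in $\{\varphi\le c\}$. It contains a component of that set, and hence a solution.

Thus finitely many such steps lead from any $y$ to a solution. Fix $\varepsilon>0$. By Proposition 1, the algorithm enters $\{P<\varepsilon\}$ after the same number of steps if $x_k$ is near $y$, $k$ is large, and the displacements are near the chosen ones. Cover the compact set above by finitely many such neighborhoods. We obtain $l$ and $\pi>0$ such that, at every sufficiently late time, the conditional probability of entering $\{P<\varepsilon\}$ within $l$ steps is at least $\pi$. This proves 1).

2). Let $C$ be a trap at level $c$. The set $\{\varphi\le c\}$ has finitely many components, so $C$ has a bounded open neighborhood $U$ whose closure meets no other component. Then $\overline U$ contains no solution. Moreover, $\varphi>s$ on $\partial U$ for all $s>c$ sufficiently close to $c$.

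The value function $e$ of (2) is semialgebraic and $C^1$, with $\nabla e(y)=2\theta^{-1}(y-T_0y)$. It has finitely many critical values, and it equals $\varphi$ at fixed points of $T_0$. We may therefore choose $s$ so that no fixed point has $\varphi=s$.

Put $K=U\cap\{\varphi\le s\}$, a compact set. For $y\in K$, convexity of the objective in (2) shows that $\varphi\le s$ on the segment from $y$ to $T_0y$. Hence $T_0y\in U$. By (3) and the choice of $s$, also $\varphi(T_0y)<s$.

The function $\varphi(T_0y)=e(y)-\theta^{-1}\|T_0y-y\|^2$ is continuous. So, for some $\eta>0$, the closed $2\eta$-neighborhood of $K$ lies in $U$ and is mapped into $K$ by $T_0$. If $\delta\le\eta$ and $\mu_0$ is small, Proposition 1 shows that the algorithm never leaves the closed $\eta$-neighborhood of $K$. On that set $P$ has a positive minimum. ∎

## 4. Networks without traps

Belk and Connelly [4] flatten a configuration by treating its bags separately and gluing the results. We need a continuous version of this construction that starts at a prescribed projection. The difficulty is that the intersection of two bags may lose dimension under the projection.

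**Theorem 2.** *Let $d\ge1$, and let $p=(x,z)$ satisfy $\Lambda(x)+\Lambda(z)=r$. Suppose that $\Gamma$ has a tree decomposition in which $p(B)$ has affine dimension at most $d$ for every bag $B$. Then a path in $\{\varphi\le\|z\|^2\}$ joins $x$ to a solution. In particular, under (C$_d$) no instance has a trap.*

Proof. Put $p^t=(x,tz)$ for $0\le t\le1$. We construct continuous paths $u(s)$ and $y(t)$ of configurations in $\mathbb R^d$, both fixed on $A$, such that

- $u(0)=x$, $u(1)=y(0)$, and $y$ is semialgebraic;
- on every bag, $u(s)$ is congruent to $x$ and $y(t)$ is congruent to $p^t$.

Their concatenation is the required path, because

$$\Lambda(u(s))+\Lambda(z)=r,\qquad \Lambda(y(t))+(1-t^2)\Lambda(z)=r .$$

Every clique lies in a bag, so we may add $A$ as a root bag. Both paths are constant there. Now add the other bags in order of their distance from the root. A new bag $B$ meets the vertices already treated in a nonempty subset $S$ of its parent. Let $k$ be the affine dimension of $p(S)$.

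If $k=d$, each $p_i$, $i\in B$, is an affine combination of the points of $p(S)$. The same combinations hold in $x$ and in $p^t$. We use them to extend $u$ and $y$.

Suppose that $k<d$. On $B$ write

$$p_i=(x_*+Mb_i,\;z_*+M'b_i),\qquad b_i\in\mathbb R^d,$$

and take a polar decomposition $M=O(M^TM)^{1/2}$. The configuration

$$w_i(t)=x_*+O\left(M^TM+t^2M'^TM'\right)^{1/2}b_i$$

is continuous and semialgebraic in $t$. It is congruent to $p^t$ on $B$, and $w(0)=x$ there.

Choose $k+1$ vertices of $S$ that are affinely independent in $p$. They remain independent in $p^t$ for $t>0$. Apply Gram–Schmidt to their difference vectors in $w(t)$ and in $y(t)$. This gives two continuous paths of orthonormal $k$-frames on $(0,1]$. They are bounded and semialgebraic, so they extend continuously to $t=0$.

Since $k<d$, both paths can be completed to continuous semialgebraic paths of positively oriented orthonormal bases. Indeed, this can be done locally by Gram–Schmidt, and finitely many local choices can be matched by constant orthogonal matrices. We obtain a continuous semialgebraic path $g(t)$ of orientation-preserving isometries with

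$$g(t)w(t)=y(t)\quad\text{on }S.$$

The affine dimension of $x(S)$ is also less than $d$. The same frame construction gives a continuous path $h(s)$ of orientation-preserving isometries, with $h(0)$ the identity and $h(s)x=u(s)$ on $S$.

The isometries $h(1)$ and $g(0)$ agree on $x(S)$. The orientation-preserving isometries that fix $x(S)$ pointwise form a connected group. We may therefore prolong $h$ until it reaches $g(0)$, while all previously treated vertices stay at rest. After reparametrizing, set $u(s)=h(s)x$ and $y(t)=g(t)w(t)$ on $B$. This completes the induction.

Finally, a bag with at most $d+1$ vertices has affine dimension at most $d$. So does a clique bag, since $p$ is congruent to $q$ on it. Under (C$_d$), we can thus apply the first assertion to any $x$ in the domain of $\varphi$ and its minimizing $z$. ∎

**Remark 1.** For a fixed instance, a clique bag may be replaced by any bag on which $q$ is universally rigid. Theorem 2 therefore also covers networks assembled in a tree-like manner from universally rigid patches and small bags.

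## 5. Networks with traps

Let $H\subseteq H^+$ be graphs on the same vertex set. An **obstruction** in dimension $d$ consists of this pair, a continuous path $p^t$ of configurations in $\mathbb R^{d+1}$ defined for small $t\ge0$, and an open set $U$ of configurations in $\mathbb R^d$, with the following properties.

- **(O1)** $p^0\in U$, and no configuration in $\partial U$ has the same $H$-lengths as $p^0$.
- **(O2)** For $t>0$, no configuration in $U$ has the same $H$-lengths as $p^t$.
- **(O3)** For $t>0$, some configuration $q^t$ in $\mathbb R^d$ has the same $H^+$-lengths as $p^t$.
- **(O4)** Every clique of $H^+$ is affinely independent in $p^0$.

We say that $\Gamma$ *carries* the obstruction if there are a map $\sigma:V\to V(H)$ and nonempty connected sets $B_h\subseteq\sigma^{-1}(h)$, $h\in V(H)$, such that

- $\sigma$ sends each edge of $\Gamma$ to an edge or a single vertex of $H^+$;
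- $\Gamma$ has an edge between $B_h$ and $B_{h'}$ whenever $hh'$ is an edge of $H$.

**Proposition 2.** *If $\Gamma$ carries an obstruction, then some instance on $\Gamma$ has a trap, whatever the anchor clique is.*

Proof. The set $\sigma(A)$ is a clique of $H^+$. By (O4), its points in $p^t$ lie in a hyperplane that depends continuously on $t$ and equals $\mathbb R^d$ at $t=0$. Applying isometries that tend to the identity, we may assume that they lie in $\mathbb R^d$. We then move $q^t$ so that it agrees with $p^t$ on $\sigma(A)$.

Consider the instance $q^t\circ\sigma$, with associated function $\varphi^t$. Its anchor positions and its data $r^t=\Lambda(p^t\circ\sigma)$ converge as $t\downarrow0$. The projection $x^t$ of $p^t\circ\sigma$ to $\mathbb R^d$ satisfies

$$c_t:=\varphi^t(x^t)\longrightarrow0.$$

Choose one vertex in each $B_h$, and write $\hat x$ for the restriction of $x$ to these vertices. For small $t$ we have $\hat x^t\in U$. If $\Lambda(x)=r^t$, then $x$ is constant on each $B_h$, so $\hat x$ has the $H$-lengths of $p^t$.

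For small $t$, no point of $\{\varphi^t\le c_t\}$ has $\hat x\in\partial U$. Otherwise a subsequence of such points would converge to an $x$ with $\Lambda(x)=r^0$ and $\hat x\in\partial U$, contrary to (O1). Hence $\hat x\in U$ throughout the component containing $x^t$. By (O2), this component contains no solution. ∎

### 5.1 Split cliques

Let $d\ge2$, and partition $\{1,\dots,d-1\}$ into sets $I\ne\emptyset$ and $J$, where $J$ may be empty. The *split clique* $H$ consists of a clique $\{a,b,c_1,\dots,c_{d-1}\}$, two further vertices $u,v$, and the edges

$$uv,\quad ua,\quad vb,\quad uc_j\ (j\in I),\quad vc_j\ (j\in J).$$

Let $H^+$ contain all pairs except $ub$ and $va$.

**Proposition 3.** *This pair admits an obstruction in dimension $d$.*

Proof. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and let $e_d$ be the extra direction. Define $p^t$ by

$$a=0,\qquad b=e_0,\qquad c_j=\gamma e_j\ (j\in I),\qquad c_j=e_0+\gamma'e_j\ (j\in J),$$

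$$v^t=e_0+3(\cos t\,e_0+\sin t\,e_d),\qquad u^t=2v^t/\|v^t\|.$$

The nonzero continuous functions $\gamma,\gamma'$ of $t$ will be chosen below. Write $\|u^t-v^t\|^2=4-2\eta$. Then $\eta=0$ at $t=0$, and $\eta>0$ for small $t>0$.

At $t=0$ the points $a,b,u,v$ are distinct points of the axis $\mathbb Re_0$. A clique of $H^+$ contains at most two of them, so (O4) holds.

Any realization of the $H$-lengths of $p^t$ in $\mathbb R^d$ can be moved so that $a,b,c_j$ have the positions above. The remaining length conditions are then equivalent to

$$\|u\|=2,\quad \|v-e_0\|=3,\quad u_j=0\ (j\in I),\quad v_j=0\ (j\in J),\quad v_0(u_0-1)=4+\eta.\tag{4}$$

For the last equation we used $\|v\|^2=8+2v_0$ and $\langle u,v\rangle=u_0v_0$.

Let $U$ be the set of configurations with $\|v-a\|^2>8$. In the position just described, this means $v_0>0$. The last equation in (4) excludes $v_0=0$. Since $u_0\le2$ and $v_0\le4$, it also excludes $v_0>0$ when $\eta>0$. This proves (O1) and (O2).

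To construct $q^t$, take $u_0=-2$ if $J=\emptyset$, and $u_0=-3/2$ otherwise. Put $v_0=(4+\eta)/(u_0-1)$, which lies in $(-2,0)$ for small $t$. Complete these values to a solution of (4) by setting $v_j=\nu>0$ for $j\in I$ and $u_j=\nu'>0$ for $j\in J$.

The edges of $H^+$ outside $H$ are $vc_j$, $j\in I$, and $uc_j$, $j\in J$. They have the same lengths as in $p^t$ if

$$\gamma=\frac{v_0-v_0^t}{\nu},\qquad \gamma'=\frac{u_0^t-u_0}{\nu'},$$

where $\gamma'$ is needed only for $J\neq\emptyset$. These functions are continuous and nonzero near $t=0$, which proves (O3). ∎

### 5.2 The octahedron

**Proposition 4.** *The graph $H=H^+=K_{2,2,2}$ admits an obstruction in dimension 3.*

Proof. Place the two poles at $(0,0,0,0)$ and $(0,0,1,0)$. Place the equatorial 4-cycle at

$$p_k^t=\left(\cos t\cos\frac{k\pi}2,\ \cos t\sin\frac{k\pi}2,\ 0,\ (-1)^k\sin t\right),\qquad k\in\mathbb Z_4 .$$

Its vertices have distances $1$ and $\sqrt2$ from the poles, and its sides have squared length $2+2\sin^2t$.

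In any realization in $\mathbb R^3$, the poles are distinct and the equator lies on a circle of radius at most 1. An equilateral closed 4-gon on a circle either is a square or has two coincident opposite vertices. The square is possible only for $t=0$, when its diagonals have length 2. Thus (O1) and (O2) hold if $U$ is defined by requiring both diagonals to exceed 1.

For (O3), keep the poles and let the equator alternate between two points of the horizontal unit circle at the prescribed distance. Condition (O4) is immediate. ∎

### 5.3 The Wagner graph and the pentagonal prism

The Wagner graph $V_8$ is the 8-cycle with its four long diagonals. The pentagonal prism $\Pi$ consists of two 5-cycles with corresponding vertices joined. Both are 3-flattenable by Belk's theorem [3], so (O3) will be automatic.

We construct rigid configurations of these graphs that are held by a stress with a negative direction. The next proposition uses the prestress energy of Connelly and Whiteley [6] and the classical projective invariance of equilibrium stresses.

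**Proposition 5.** *Let $H$ be a connected, cubic, 3-flattenable graph on $n$ vertices. Suppose that a symmetric $n\times n$ matrix $\Psi$ and vectors $X_i,Y_i\in\mathbb R^4$ satisfy the following conditions.*

1) *The nonzero off-diagonal entries of $\Psi$ are exactly those on edges, $\Psi$ has a negative eigenvalue, and $\sum_j\Psi_{ij}X_j=0$ for all $i$.*
2) *The last coordinate $w_i$ of each $X_i$ is nonzero, and adjacent $X_i,X_j$ are linearly independent. Each $X_i$ and its three neighbors span a 3-dimensional space orthogonal to $Y_i$.*
3) *For some invertible $3\times3$ matrix $R$, with $n_i=R(Y_i^1,Y_i^2,Y_i^3)^T$, the matrix $Q=(\Psi_{ij}\langle n_i,n_j\rangle)$ has at least $3n/2-5$ positive eigenvalues.*

*Then $H=H^+$ admits an obstruction in dimension 3.*

Proof. In this proof $\Lambda$ refers to $H$. Define $x_i\in\mathbb R^3$ by $X_i=w_i(R^Tx_i,1)$. By 2), the three edge vectors at $x_i$ are nonzero and span a plane orthogonal to $n_i$. Moreover, any two of them are independent, since their linear relation given by 1) has three nonzero coefficients. This gives (O4) for $p^0=x$.

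Put $\omega_{ij}=-w_iw_j\Psi_{ij}$ on edges. By 1), the Laplacian of $\omega$ is $(w_iw_j\Psi_{ij})$, and it annihilates the coordinates of $x$. Thus $J^T\omega=0$, where $J$ is the Jacobian of $\Lambda$ at $x$.

Any vector in $\ker J^T$ gives a linear relation among the three edge vectors at each vertex, so it is proportional to $\omega$ there. Since $\omega$ is nowhere zero and $H$ is connected, $\ker J^T=\mathbb R\omega$. Therefore

$$\dim\ker J=3n-(3n/2-1)=3n/2+1 .$$

Consider the quadratic form $\mathcal E(v)=\langle\omega,\Lambda(v)\rangle$. The 6-dimensional space $\mathcal T\subseteq\ker J$ of infinitesimal rigid motions lies in its radical. For $s\in\mathbb R^n$, the displacement $v_i=s_in_i/w_i$ belongs to $\ker J$ and satisfies $\mathcal E(v)=s^TQs$. By 3) and the dimension count, $\mathcal E$ is positive definite on $\ker J/\mathcal T$.

It follows that $\mathcal E(v)+\kappa\|Jv\|^2$ is positive definite on $\mathcal T^\perp$ for large $\kappa$. Define

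$$F(y)=\langle\omega,\Lambda(y)-\Lambda(x)\rangle+\kappa\|\Lambda(y)-\Lambda(x)\|^2 .$$

This function is invariant under isometries, and

$$F(x+v)=\mathcal E(v)+\kappa\|Jv\|^2+O(\|v\|^3).$$

Hence the set of configurations congruent to $x$ has a tubular neighborhood $U$ with $F\ge0$ on $U$ and $F>0$ on $\partial U$. This proves (O1).

By 1), there is a scalar configuration $z$ with $\langle\omega,\Lambda(z)\rangle<0$. Set $p^t=(x,tz)$. Any $y$ with the edge lengths of $p^t$ satisfies

$$F(y)=t^2\langle\omega,\Lambda(z)\rangle+\kappa t^4\|\Lambda(z)\|^2<0$$

for small $t>0$. This proves (O2), and flattenability gives (O3). ∎

**Proposition 6.** *Both $V_8$ and $\Pi$ satisfy the hypotheses of Proposition 5.*

Proof. *The Wagner graph.* Label the vertices by $\mathbb Z_8$. Let $\Psi$ be the Laplacian with weight $(-1)^k$ on $\{k,k+1\}$, weight $1$ on $\{0,4\}$ and $\{2,6\}$, and weight $1/2$ on $\{1,5\}$ and $\{3,7\}$. Its quadratic form equals $-4$ at $(0,0,1,1,0,0,1,1)$. Put

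$$X_0=(1,0,2,1),\quad X_1=(0,1,3,-1),\quad X_2=(1,0,-1,2),\quad X_3=(0,1,1,3),$$

and obtain $X_{k+4}$ from $X_k$ by changing the signs of the last two coordinates. Set

$$Y_k=(-5X_k^2,\ 5X_k^1,\ -X_k^4,\ X_k^3),$$

where superscripts denote coordinates. Substitution gives

$$X_{k+1}-X_{k-1}=X_k-X_{k+4}\quad(k\text{ even}),\qquad X_{k+1}-X_{k-1}=\tfrac12(X_{k+4}-X_k)\quad(k\text{ odd}),$$

which are the equations in 1). It also shows that $Y_k$ is orthogonal to $X_k$, $X_{k\pm1}$ and $X_{k+4}$. The vectors $X_k,X_{k+1},X_{k+4}$ are independent, so 2) holds.

Choose $R$ so that $n_k=(3,0,w_k)$ for even $k$ and $n_k=(\frac12,3,w_k)$ for odd $k$. Since $n_k$ is a linear function of $X_k$, the matrix $Q$ has zero row sums. It is therefore a weighted Laplacian. Its weights along the 8-cycle are

$$\tfrac12,\ \tfrac12,\ \tfrac{15}2,\ \tfrac32,\ \tfrac12,\ \tfrac12,\ \tfrac{15}2,\ \tfrac32,$$

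and its weights on the diagonals are $8,\frac{33}8,5,\frac18$. All are positive, so $Q$ has the required seven positive eigenvalues.

*The prism.* Label the two pentagons by $j$ and $j'$, $j\in\mathbb Z_5$. Let $D$ be the adjacency matrix of the 5-cycle, and put

$$\Psi=\begin{pmatrix}2I+D&-I\\-I&I-D\end{pmatrix},\qquad M(\lambda)=\begin{pmatrix}2+\lambda&-1\\-1&1-\lambda\end{pmatrix}.$$

The eigenvalues of $D$ are $2$, $\lambda_1=2\cos(2\pi/5)$ and $\lambda_2=2\cos(4\pi/5)$. On the corresponding eigenspaces, $\Psi$ acts by the blocks $M(\lambda)$.

We have $\operatorname{tr}M(\lambda)=3$ and $\det M(\lambda)=1-\lambda-\lambda^2$. Thus $M(2)$ is indefinite, and $M(\lambda)\succ0$ for $\lambda_2<\lambda<\lambda_1$. With $\beta=2+\lambda_1>1$, the matrices $M(\lambda_1)$ and $M(\lambda_2)$ are positive semidefinite, with kernels spanned by $(1,\beta)$ and $(1,\beta^{-1})$ respectively.

Identify $(z_1,z_2)\in\mathbb C^2$ with $(\operatorname{Re}z_1,\operatorname{Im}z_1,\operatorname{Im}z_2,\operatorname{Re}z_2)\in\mathbb R^4$. Let $\zeta=e^{2\pi i/5}$ and $\gamma=\sin(2\pi/5)/\sin(4\pi/5)$. Define

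$$X_j=(\zeta^j,\zeta^{2j}),\qquad X_{j'}=(\beta\zeta^j,\beta^{-1}\zeta^{2j}),$$

$$Y_j=(i\zeta^j,-i\gamma\zeta^{2j}),\qquad Y_{j'}=(i\beta^{-1}\zeta^j,-i\gamma\beta\zeta^{2j}).$$

The kernels just found give 1). The last coordinates are nonzero, and the choice of $\gamma$ gives the orthogonality in 2). Adjacent vectors are independent. The difference of the two pentagon neighbors of $j$, or of $j'$, is nonzero and orthogonal to both $X_j$ and $X_{j'}$. Hence 2) holds.

Take $R=\operatorname{diag}(1,1,\epsilon)$, so that $Q=Q_0+\epsilon^2Q_1$. In the variables $(s_j,\beta^{-1}s_{j'})$, the form $Q_0$ is $\Psi$ with $D$ replaced by $(\lambda_1/2)D$. Its blocks are $M(\lambda_1)$ on constant vectors, and $M(\lambda_1^2/2)$ and $M(-1/2)$ on the other eigenspaces. The last two are positive definite. Hence $Q_0\succeq0$, and its kernel is spanned by the vector $s_j=1$, $s_{j'}=\beta^2$.

On this vector, $Q_1$ has the value

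$$\gamma^2\sum_{j=0}^4\cos^2\frac{4\pi j}5\;\cdot\;(1,\beta^3)\,M(\lambda_2)\,(1,\beta^3)^T>0,$$

because $\beta^3\ne\beta^{-1}$. Therefore $Q\succ0$ for small $\epsilon>0$, which gives the required ten positive eigenvalues. ∎

**Remark 2.** Sitharam and Willoughby [16] asked whether a path of high-dimensional frameworks of a $d$-flattenable graph always corresponds to a path in dimension $d$. For $d=3$ the answer is negative if the initial framework is prescribed. By (O2), the edge lengths of $p^t$ cannot be followed by any path in $\mathbb R^3$ starting at $p^0$.

## 6. Applications to sensor networks

We use two standard results. A graph has treewidth at most 2 if and only if it has no $K_4$ minor. It has treewidth at most 3 if and only if it has none of $K_5$, $K_{2,2,2}$, $V_8$ and $\Pi$ as a minor [1, 15].

**Proposition 7.** *Let $d\in\{2,3\}$. Every connected graph that fails (C$_d$) carries an obstruction in dimension $d$.*

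Proof. We use induction on $|V|$. Suppose first that $\Gamma$ has a clique cutset $K$. Write $\Gamma=\Gamma_1\cup\Gamma_2$, where the $\Gamma_i$ are smaller connected induced subgraphs meeting in $K$. Tree decompositions of the two parts can be joined at bags containing $K$. So one part, say $\Gamma_1$, fails (C$_d$) and carries an obstruction. Extend its map $\sigma$ by sending all remaining vertices to $\sigma(k)$, for one fixed $k\in K$.

Now suppose that $\Gamma$ has no clique cutset. Since (C$_d$) fails, $\Gamma$ is not complete and has treewidth greater than $d$.

*Case 1: $\Gamma$ has a $K_{d+2}$ minor.* We claim that some contraction of $\Gamma$ contains a clique $K$ with $|K|\ge d+1$ and adjacent vertices $u,v\notin K$ such that every vertex of $K$ is adjacent to $u$ or $v$, but neither $u$ nor $v$ is adjacent to all of $K$.

If $\Gamma$ has no $K_{d+2}$ subgraph, contract the branch sets of the minor one edge at a time. Stop just before the first contraction that creates a $K_{d+2}$ subgraph. Take $uv$ to be the edge about to be contracted, and $K$ to be the other $d+1$ vertices of that subgraph.

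Otherwise, let $K$ be a maximal clique with at least $d+2$ vertices. Since there is no clique cutset, $\Gamma-K$ is connected and every vertex of $K$ has a neighbor in it. Choose a minimal connected set $W\subseteq V\setminus K$ in which every vertex of $K$ has a neighbor. Maximality of $K$ gives $|W|\ge2$. Delete an edge of a spanning tree of $W$, and contract the two resulting parts to $u$ and $v$. Minimality of $W$ proves the claim.

Choose $a\in K$ not adjacent to $v$, $b\in K$ not adjacent to $u$, and $d-1$ further vertices $c_j\in K$. After interchanging $(u,a)$ and $(v,b)$ if necessary, these vertices span a graph between $H$ and $H^+$ for a split clique of Section 5.1. Send every other vertex to $c_1$, which is adjacent to all other vertices of $H^+$. Then $\Gamma$ carries the obstruction of Proposition 3.

*Case 2: $\Gamma$ has no $K_{d+2}$ minor.* Then $d=3$. Let $H=K_{2,2,2}$ if this is a minor of $\Gamma$. Otherwise choose a minor $H\in\{V_8,\Pi\}$. Since $\Gamma$ is connected, the branch sets can be enlarged to a partition of $V$ into connected sets.

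It suffices to show that the quotient has no edge outside $H$, for then Propositions 4–6 apply. Adding an edge between two poles of $K_{2,2,2}$ and contracting an equatorial edge gives $K_5$. The other possible extra edges are listed below, up to symmetry.

| $H$ | Extra edge | Sets to contract | Result |
|---|---|---|---|
| $V_8$ | $02$ | $\{1,5\},\{3,4\},\{6,7\}$ | $K_5$ |
| $V_8$ | $03$ | $\{1,2\},\{4,5\},\{6,7\}$ | $K_5$ |
| $\Pi$ | $02$ | $\{1,1'\},\{3,4\},\{0',4'\},\{2',3'\}$ | $K_{2,2,2}$ |
| $\Pi$ | $01'$ | $\{1,2\},\{3,4\},\{0',4'\},\{2',3'\}$ | $K_{2,2,2}$ |
| $\Pi$ | $02'$ | $\{1,2\},\{0',1'\},\{3,4,3',4'\}$ | $K_5$ |

Each outcome contradicts the assumption of Case 2 or the choice of $H$. ∎

**Theorem 3.** *Let $d\in\{2,3\}$. Fix a connected graph $\Gamma$, a nonempty anchor clique, $\theta\in(0,1)$ and $\mu_k\downarrow0$. The following statements are equivalent.*

1) *For every instance, every $x_0$ and every $\delta>0$, Algorithm 1 satisfies $\liminf_kP(x_k)=0$ almost surely.*
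2) *No instance on $\Gamma$ has a trap.*
3) *$\Gamma$ satisfies (C$_d$).*

*If they fail, there are an instance and a nonempty open set of initial points from which $P(x_k)$ stays bounded away from zero for every sufficiently small $\delta\ge0$.*

Proof. Theorem 2 gives 3) ⇒ 2), and Propositions 2 and 7 give 2) ⇒ 3). Part 1) of Theorem 1 gives 2) ⇒ 1).

Suppose that an instance $q$ has a trap. By (1), running the algorithm on $\lambda q$ is equivalent, after rescaling, to running it on $q$ with parameters $\mu_k/\lambda^2$ and $\delta/\lambda$. For large $\lambda$, part 2) of Theorem 1 applies. This proves the last assertion, and with it 1) ⇒ 2). ∎

**Remark 3.** Condition (C$_d$) passes to induced subgraphs and is preserved by gluing along cliques. A graph that satisfies it and has no clique cutset is complete or has treewidth at most $d$. This gives the description in the abstract. It also gives a polynomial-time test, by clique separator decomposition [19].

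**Example 1.** Statement 2) cannot be strengthened to the absence of nonglobal local minima. In the plane, take an anchor $0$ at the origin and three sensors, with

$$r_{01}=1,\qquad r_{02}=r_{03}=4,\qquad r_{12}=r_{13}=5 .$$

The graph has treewidth 2, and the data are realized by $(0,1),(2,0),(-2,0)$. Every realization $p=(x,z)$ has a sensor Gram matrix with eigenvalues $1$ and $4\pm\langle p_2,p_3\rangle$.

For $x$ near $\bar x=((0,0),(2,0),(0,2))$, the product $\langle p_2,p_3\rangle$ is small, so all three eigenvalues are at least 1. The Gram matrix of $x$ has rank at most 2, and hence $\varphi(x)\ge1=\varphi(\bar x)$. Thus $\bar x$ is a nonglobal local minimum and a fixed point of $T_0$. The path of Theorem 2 first moves away from it with $z$ unchanged.

**Example 2.** For $\Gamma=V_8$ or $\Pi$, with one anchor, traps occur for an open set of instances. Put the anchor at the origin and fix a small $t>0$ in Proposition 2. By compactness, there is $c>c_t$ such that, for all data near $r^t$, we have $\varphi>c$ on $\partial U$ and no solution in $\overline U$.

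Let $p$ range over configurations near $p^t$ in $\mathbb R^{3+N}$, with $t$ small enough that $c$ also exceeds the total squared height of $p^t$. This is permitted because the proof of Proposition 2 applies to any levels tending to zero. For the data $\Lambda(p)$, the projection of $p$ lies in $U$ and has $\varphi<c$. These data contain an open subset of $\mathbb R^E$, since $\Lambda$ is a submersion at affinely independent configurations. By flattenability, its preimage among configurations in $\mathbb R^3$ is nonempty. This preimage is the required open set.

**Example 3.** Theorem 3 does not extend to large dimensions. Suppose that there is one anchor, at the origin, and $m$ edges, and let $d\ge2\sqrt{2m}$. By the Barvinok–Pataki bound [12, 13], the minimizing $z$ in $\varphi(x)$ can be chosen of rank at most $\sqrt{2m}$.

View $x$ as an $N\times d$ matrix. If its rank exceeds $\sqrt{2m}$, there is a nonzero symmetric $S$, supported on its row space, for which $\Lambda$ is constant along $x(I+sS)^{1/2}$. Following this path in one of its two directions lowers the rank. By repeating the step we reach a pair $(x,z)$ of rank at most $d$. Theorem 2 now applies with the single bag $V$, so there is no trap.

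On the other hand, cubic expanders have treewidth proportional to $m$ [14] and no large cliques. For large $d$ they give trap-free graphs that fail (C$_d$).

## 7. Conclusion

As its parameters tend to zero, the canonical primal-dual method becomes a proximal method for the total squared height of a higher-dimensional realization. In the plane and in space, this function is free of traps for all exact data precisely on the graphs satisfying (C$_d$). On those graphs an arbitrarily small random displacement makes the method reach any prescribed accuracy, however many solutions the network has. On all other graphs the method can fail, with or without the displacement.

The result gives no bound on the number of iterations. It is also a statement about all instances, and those used to prove necessity may place several vertices at one point. The classification for generic positions, and the classification for $d\ge4$, remain open.
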